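\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much of the Mean-Field Term Does IRL\\ in Stationary Mean-Field Games Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much population data inverse reinforcement learning (IRL) needs in discounted stationary mean-field games with $n$ states, a known continuous model, and an unknown reward that is linear in $k$ bounded features. Maximum causal entropy IRL recovers an equilibrium from the expert's feature expectations and the $n-1$ free coordinates of its mean-field term. We show that for $k\ge3$ this is optimal in the worst case: no learner can recover an exact equilibrium if these coordinates are replaced by $n-2$ continuous statistics. For exploitability $\eps$ and $k\geq 3$, the worst-case number of statistics lies between $\min\{n-1,\lfloor(c/\eps)^{(k-2)/2}\rfloor\}$ and $\min\{n-1,(C/\eps)^{(k-2)/2}\}$, where $c$ and $C$ are absolute constants and the number of actions is unrestricted. For $k=2$ and $\eps>0$, a bounded number suffices. The lower bound persists under Lipschitz features and uniformly ergodic dynamics, with $n-1$ replaced by a multiple of $n/\log n$. When the model is affine in the mean-field term, the number needed is polynomial in $k$, $1/\eps$, the horizon, and the logarithm of the number of state-action pairs, although $\Omega(n)$ statistics may still be needed if they must be linear. The upper bounds concern information only, and make no claim about computation.
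\end{abstract}

\section{Introduction}

Mean-field games (MFGs) describe large populations in which each agent is affected by the others only through the distribution of their states \citep{HMC06,LL07}. In a stationary MFG this distribution, called the mean-field term, is constant in time. A mean-field equilibrium (MFE) then consists of a distribution and a policy that preserves it and is optimal against it.

Inverse reinforcement learning (IRL) seeks such an equilibrium when the reward is unknown but an expert population can be observed. In a Markov decision process (MDP) with a known initial law and a reward that is linear in $k$ features, the expert's $k$ feature expectations are enough to find an optimal policy \citep{AN04}. \citet{AKS24} extend this to discounted stationary MFGs. Given the feature expectations and the expert's mean-field term $\mu_E$, their maximum causal entropy program returns an exact MFE. The extensions to kernel rewards \citep{AKS25} and to the average-reward criterion \citep{ASAK26} also take $\mu_E$ as given.

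On a large state space, $\mu_E$ makes up almost all of this input. \citet{AKS24} consider removing it, in a program they call $\mathbf{(OPT_o)}$, and point out that their equilibrium guarantee is then lost. This leaves open whether another method could do without $\mu_E$, or with a few statistics in its place. Such replacements are common in the forward problem \citep{KS98,IW17}. They are also plausible here, since the learner does not have to reconstruct $\mu_E$. It only has to find some equilibrium for a reward with $k$ unknown parameters. In this paper we determine how many statistics this takes in the worst case.

Several related works address other sources of error. \citet{Ram23} bound the exploitability of an imitating policy in terms of its distance from the expert's policy or occupation measure. \citet{LFYT26} estimate rewards from trajectories in entropy-regularized MFGs and prove minimax lower bounds in the sample size. \citet{BCM26} show that in Markov games even exact matching of occupation measures can fail to give a Nash equilibrium. None of these restricts the dimension of the data. To our knowledge, no lower bound on that dimension was known for IRL in MFGs, and no general upper bound smaller than that of \citet{AKS24}. The question is close in spirit to the study of minimal message spaces in economics \citep{MR74}.

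Our proofs adapt ideas from approximation theory. The use of the Borsuk--Ulam theorem against continuous encoders follows \citet{DHM89}. The exponent $(k-2)/2$ comes from the approximation of convex bodies in dimension $k-1$ \citep{Dud74,BI75,Bro76}. It enters because the rewards that explain an expert form a convex cone, and the learner's output must be good for all of them. Other borrowed ideas are credited where they are used.

\subsection{Contributions}

Throughout, the model is known and continuous in the mean-field term, and the learner receives the feature expectations at no cost.
\begin{itemize}
\item[1.] We show that the data used by \citet{AKS24} cannot be shortened by even one coordinate. In a game with $n$ states, two actions and three features, exact recovery requires $n-1$ continuous statistics, whatever the learner does with them (Theorem~\ref{thm:exact}).
\item[2.] For $k\ge3$ features and exploitability $\eps$, we show that the worst-case number of statistics is $\min\{n-1,(\Theta(1)/\eps)^{(k-2)/2}\}$, up to rounding (Corollary~\ref{cor:rate}). For $k=2$ and any $\eps>0$, at most $300$ are needed (Theorem~\ref{thm:upper}). The lower bound uses action sets that grow with the instance. It holds under uniformly ergodic dynamics, and also under Lipschitz features if $n-1$ is replaced by a multiple of $n/\log n$ (Theorem~\ref{thm:lower}).
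\item[3.] For linear MFGs, whose dynamics and features are affine in the mean-field term, we construct a summary of size polynomial in $k$, $1/\eps$, the horizon, and the logarithm of the number of state-action pairs (Theorem~\ref{thm:linear}). Nonlinear statistics are essential for this. With $O(\log n)$ features and constant $\eps$, a linear MFG can require $\Omega(n)$ moments (Proposition~\ref{prop:moments}).
\end{itemize}

\noindent\textbf{Notation.} We write $\cP(\mathsf E)$ for the probability measures on a finite set $\mathsf E$, $\delta_e$ for a point mass, and $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean, and $\log$ is the natural logarithm. The state marginal of $\nu\in\cP(\sX\times\sA)$ is $\nu^\sX$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{IRL from a Summary of the Population}\label{sec:model}

A \emph{model} is a tuple $\cG=(\sX,\sA,p,f,\beta)$. The state space $\sX$ has $n\ge2$ elements, the action space $\sA$ is finite, and $\beta\in(0,1)$. The transition kernel $p(\cdot|x,a,\mu)\in\cP(\sX)$ and the feature vector $f(x,a,\mu)\in\R^k$ are continuous in $\mu\in\cP(\sX)$, and $\|f\|\le1$. The reward is $\ip{\theta}{f(x,a,\mu)}$ for an unknown unit vector $\theta$. Adding a constant would make it nonnegative without changing the equilibria.

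We represent a policy and an invariant distribution by their joint law. Let
\[
\cS=\Big\{\nu\in\cP(\sX\times\sA):\ \nu^\sX(\cdot)=\sum_{x,a}p(\cdot|x,a,\nu^\sX)\,\nu(x,a)\Big\}.
\]
This set is compact, and it is nonempty by Brouwer's theorem. Each $\nu\in\cS$ disintegrates as $\nu(x,a)=\nu^\sX(x)\pi_\nu(a|x)$. An agent who starts from $\nu^\sX$ and follows $\pi_\nu$ has state-action law $\nu$ at all times. Its discounted feature expectation vector, multiplied by $1-\beta$, is therefore
\[
F(\nu)=\sum_{x,a}f(x,a,\nu^\sX)\,\nu(x,a).
\]
For fixed $\mu$ and $\theta\in\R^k$, let $v_x(\theta,\mu)$ be $1-\beta$ times the optimal discounted reward from state $x$. The vector $v(\theta,\mu)$ is the fixed point of the Bellman operator
\[
(T_{\theta,\mu}v)_x=\max_a\Big\{(1-\beta)\ip{\theta}{f(x,a,\mu)}+\beta\sum_{x'}p(x'|x,a,\mu)\,v_{x'}\Big\},
\]
which is a $\beta$-contraction in $\|\cdot\|_\infty$. The normalized gain from an optimal deviation is the \emph{exploitability}
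\begin{equation}\label{eq:expl}
\cE(\theta,\nu)=\sum_x\nu^\sX(x)\,v_x(\theta,\nu^\sX)-\ip{\theta}{F(\nu)} .
\end{equation}
The pair $(\pi_\nu,\nu^\sX)$ is an MFE in the sense of \citet{AKS24} exactly when $\cE(\theta,\nu)=0$. In that case we call $\nu$ an \emph{equilibrium for} $\theta$.

\begin{lemma}\label{lem:basic}
The function $\cE$ is continuous and nonnegative on $\R^k\times\cS$. For each $\nu$, the function $\cE(\cdot,\nu)$ is convex, positively homogeneous and $2$-Lipschitz. Each $v_x(\cdot,\mu)$ is $1$-Lipschitz and vanishes at $0$.
\end{lemma}

\begin{proof}
A finite discounted MDP has an optimal deterministic stationary policy. Hence $v_x(\theta,\mu)$ is the maximum of finitely many terms $\ip{\theta}{\psi}$, where each $\psi$ is a normalized discounted feature vector. Such a vector has norm at most one and is continuous in $\mu$. Together with $\|F\|\le1$, this gives all the claims except nonnegativity. That follows because $\pi_\nu$ is one of the policies available to the agent.
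\end{proof}

We can now state the problem.

\begin{definition}
A \emph{summary of size $m$} is a continuous map $s:\cS\to\R^m$. It is \emph{$\eps$-sufficient} if there is a map $\mathcal L:\R^k\times\R^m\to\cS$, called the learner, such that
\[
\cE\big(\theta_E,\mathcal L(F(\nu_E),s(\nu_E))\big)\le\eps
\]
for every unit vector $\theta_E$ and every equilibrium $\nu_E$ for $\theta_E$. We write $m(\cG,\eps)$ for the least size of an $\eps$-sufficient summary.
\end{definition}

Both $s$ and $\mathcal L$ may depend on $\cG$ and $\eps$. The summary may be nonlinear and may use the expert's actions. In particular, it may consist of the expectations of any $m$ additional continuous features. The learner is an arbitrary map, and its output may be far from $\nu_E$.

By \eqref{eq:expl}, $\cE(\theta,\nu)$ depends on $\nu$ only through $\nu^\sX$ and $F(\nu)$. This is the observation behind the guarantee of \citet{AKS24}, and it gives
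\begin{equation}\label{eq:trivial}
m(\cG,\eps)\le m(\cG,0)\le n-1 .
\end{equation}
Our lower bounds apply to all learners. Our upper bounds are attained by the maximum causal entropy learner
\[
\begin{array}{lll}
\mathbf{(OPT_s)} & \text{maximize}_{\nu\in\cS} & \displaystyle\frac{1}{1-\beta}\sum_{x,a}-\nu(x,a)\log\frac{\nu(x,a)}{\nu^\sX(x)}\\[10pt]
& \text{subject to} & F(\nu)=F(\nu_E),\qquad s(\nu)=s(\nu_E).
\end{array}
\]
A maximizer exists by compactness. The empty summary gives $\mathbf{(OPT_o)}$, and $s(\nu)=\nu^\sX$ gives the convex program solved by \citet{AKS24}. For other summaries the problem need not be convex.

\section{Lower Bounds on the Size of a Summary}\label{sec:lower}

We use the Borsuk--Ulam theorem in the following form. If $\Sigma$ is the unit sphere of an $N$-dimensional normed space and $h:\Sigma\to\R^m$ is continuous with $m<N$, then $h(z)=h(-z)$ for some $z\in\Sigma$.

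\subsection{Exact Recovery}

We first show that \eqref{eq:trivial} can hold with equality. The topological step is the one in the continuous Radon theorem of \citet{BB79}.

\begin{theorem}\label{thm:exact}
For all $n\ge2$, $k\ge3$ and $\beta\in(0,1)$, there is a model $\cG$ with $n$ states, two actions and $k$ features such that $m(\cG,0)=n-1$. Its features do not depend on $\mu$, and its kernel is affine in $\mu$.
\end{theorem}

\begin{proof}
It is enough to treat $k=3$, since further coordinates can be set to zero. Let $\sX=[n]$ and $\sA=\{0,1\}$. Put $u_x=(\cos(2\pi x/n),\sin(2\pi x/n))$, fix $\tau$ with $\cos(2\pi/n)<\tau<1$, and define
\[
f(x,0)=0,\qquad f(x,1)=\tfrac12(u_x,-\tau),\qquad p(\cdot|x,a,\mu)=(1-\rho)\delta_x+\rho\mu ,
\]
where $\rho\in[0,1]$ is arbitrary. Every $\mu$ is invariant under every policy. Hence $\cS=\cP(\sX\times\sA)$, and $\nu$ is an equilibrium exactly when it uses only actions that maximize the one-stage reward.

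Let $\theta_j=(u_j,1)/\sqrt2$ for $j\in[n]$. Under $\theta_j$, action $1$ is strictly better at state $j$, and action $0$ is strictly better at every other state. So no $\nu$ is an equilibrium for all of $\theta_1,\dots,\theta_n$. Indeed, at a state $x$ with $\nu^\sX(x)>0$, the reward $\theta_x$ forces action $1$ and any other $\theta_j$ forces action $0$.

Let $\Sigma=\{z\in\R^n:\sum_jz_j=0,\ \|z\|_1=2\}$, which is a sphere in a normed space of dimension $n-1$. For $z\in\Sigma$, the positive part $z^+$ is a probability vector. The measure $\nu_z=z^+\otimes\delta_0$ is continuous in $z$ and satisfies $F(\nu_z)=0$. It is an equilibrium for $\theta_j$ whenever $z_j\le0$.

If $s$ has size less than $n-1$, then $s(\nu_z)=s(\nu_{-z})$ for some $z$, and the learner returns the same measure for these two experts. For each $j$, at least one of the two is an equilibrium for $\theta_j$. If $s$ were $0$-sufficient, the output would thus be an equilibrium for every $\theta_j$, which is impossible.
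\end{proof}

\subsection{Approximate Recovery}

In the preceding example, a learner can make the exploitability small by spreading its population over many states. To rule this out, we let the mean-field term determine which deviations are profitable for all agents at once. Geometrically, it cuts caps of varying depth from the set of rewards that explain the expert, as in the entropy lower bounds for convex sets \citep{Dud74,Bro76}.

Fix $k\ge3$ and $N\ge1$, and let $\gamma=N^{-2/(k-2)}/8$. There are unit vectors $u_1,\dots,u_N\in\R^{k-1}$ with
\begin{equation}\label{eq:code}
0\le\ip{u_i}{u_j}\le1-\gamma\qquad(i\ne j).
\end{equation}
To see this, put $r=N^{-1/(k-2)}/2$. By comparing volumes, a maximal $r$-separated subset of the ball of radius $1/2$ in $\R^{k-2}$ has at least $N$ points. Lift $N$ of them by $w\mapsto(w,\sqrt{1-\|w\|^2})$. The resulting inner products are at least $1/2$ and at most $1-r^2/2=1-\gamma$.

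Given a state space $\sX$, a continuous map $y:\cP(\sX)\to[-1,1]^N$ and a level $\eta\in(0,1]$, we define a model $\cG(y,\eta)$ with arbitrary discount factor. An action is a pair $(b,o)$ consisting of a destination $b\in\sX$ and an option $o\in\{0\}\cup([N]\times\{\pm1\})$. The kernel is
\[
p(x'|x,(b,o),\mu)=\tfrac12\,1_{\{x'=b\}}+\tfrac1{2n}.
\]
The features are $f(x,(b,o),\mu)=f_o(\mu)$, where
\[
f_0(\mu)=0,\qquad f_{j,\sigma}(\mu)=\tfrac12\Big(\sigma u_j,\ -1+\tfrac\gamma2\big(\eta+\sigma y_j(\mu)\big)\Big).
\]
Since $\gamma\le1/8$, every feature vector has norm at most one and a nonpositive last coordinate.

We call $\nu\in\cS$ \emph{passive} if it uses only option $0$. For every $\mu$ with $\mu\ge1/(2n)$ pointwise, the formula
\[
\nu_\mu(x,(b,0))=\mu(x)\big(2\mu(b)-1/n\big)
\]
defines a passive measure with state marginal $\mu$.

\begin{lemma}\label{lem:separate}
Let $\eps\le\eta N^{-2/(k-2)}/48$, and let $s$ be $\eps$-sufficient for $\cG(y,\eta)$. Suppose that $\nu_+$ and $\nu_-$ are passive, and that $y_j(\nu_+^\sX)\ge\eta$ and $y_j(\nu_-^\sX)\le-\eta$ for some $j$. Then $s(\nu_+)\ne s(\nu_-)$.
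\end{lemma}

\begin{proof}
The features depend on neither the state nor the destination, so $v_x(\theta,\mu)=\max_o\ip{\theta}{f_o(\mu)}$. Put $\theta_\sigma=(\sigma u_j,1)/\sqrt2$ for $\sigma=\pm1$. Then
\[
2\sqrt2\,\ip{\theta_\sigma}{f_{i,\sigma'}(\mu)}=\sigma\sigma'\ip{u_i}{u_j}-1+\tfrac\gamma2\big(\eta+\sigma'y_i(\mu)\big).
\]
By \eqref{eq:code}, this is nonpositive if $(i,\sigma')\ne(j,\sigma)$. For $(i,\sigma')=(j,\sigma)$ it equals $\gamma(\eta+\sigma y_j(\mu))/2$. Hence $\nu_+$ is an equilibrium for $\theta_{-1}$, and $\nu_-$ is an equilibrium for $\theta_{1}$. Moreover, $F(\nu_+)=F(\nu_-)=0$.

Now take any $\nu\in\cS$ and write $\mu=\nu^\sX$. The last coordinate of $F(\nu)$ is nonpositive, and $\theta_1+\theta_{-1}=(0,\sqrt2)$. Therefore
\begin{equation}\label{eq:sum}
\cE(\theta_1,\nu)+\cE(\theta_{-1},\nu)\ \ge\ \ip{\theta_1}{f_{j,1}(\mu)}+\ip{\theta_{-1}}{f_{j,-1}(\mu)}=\frac{\gamma\eta}{2\sqrt2}>\frac{\gamma\eta}{3}\ge2\eps .
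\end{equation}
So the learner must return different measures for $\nu_+$ and $\nu_-$, and this requires $s(\nu_+)\ne s(\nu_-)$.
\end{proof}

To obtain a Lipschitz map $y$, we need to place a cube in the simplex so that opposite facets are a constant distance apart. We do this with random Fourier features \citep{RR07}.

\begin{lemma}\label{lem:cube}
If $n\ge130N\log(17N)$, there is a continuous map $z\mapsto\mu_z$ from $[-1,1]^N$ to $\cP(\sX)$ such that $\mu_z\ge1/(2n)$, and $\|\mu_z-\mu_{z'}\|_1\ge1/10$ whenever $z_j=1$ and $z'_j=-1$ for some $j$.
\end{lemma}

\begin{proof}
Let $q=\lfloor n/4\rfloor$, so that $q>32N\log(17N)$ and $q\ge n/5$. Draw $w_1,\dots,w_q$ independently and uniformly from $\{0,1\}^N$, and set
\[
D(t)=\frac1q\sum_{l=1}^q\big|1-e^{\mathrm i\ip{w_l}{t}}\big| .
\]
Suppose $t$ lies on the boundary of $[-\pi,\pi]^N$, say $|t_j|=\pi$. Flipping the $j$th bit of $w_l$ changes the sign of $e^{\mathrm i\ip{w_l}{t}}$. Since $|1-\zeta|+|1+\zeta|\ge2$ for all complex $\zeta$, each summand has mean at least one. The summands lie in $[0,2]$, so Hoeffding's inequality gives $\Pr[D(t)<3/4]\le e^{-q/32}$.

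At most $(17N)^N$ boundary points have all their coordinates in $\frac{\pi}{8N}\mathbb Z$. By a union bound, we can fix the $w_l$ so that $D\ge3/4$ at all of them. Every boundary point is within $\ell_1$-distance $\pi/16<1/4$ of one of these points, and $D$ is $1$-Lipschitz in $\ell_1$. Thus $D\ge1/2$ on the whole boundary.

Let $\zeta_l(z)=e^{\mathrm i\pi\ip{w_l}{z}/2}$. Assign four states to each $l\in[q]$, and give them the masses
\[
\frac1n\pm\frac{\operatorname{Re}\zeta_l(z)}{2n},\qquad \frac1n\pm\frac{\operatorname{Im}\zeta_l(z)}{2n}.
\]
Give each remaining state mass $1/n$. This defines $\mu_z$. If $z$ and $z'$ lie on opposite facets, then $t=\pi(z-z')/2$ is a boundary point, and
\[
\|\mu_z-\mu_{z'}\|_1\ge\frac1n\sum_{l=1}^q|\zeta_l(z)-\zeta_l(z')|=\frac qn\,D(t)\ge\frac1{10}.\qedhere
\]
\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{thm:lower}
Let $k\ge3$, $N\ge1$ and $\beta\in(0,1)$. In each case below there is a model $\cG$ with $n$ states, $n(2N+1)$ actions and $k$ features such that
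\[
m(\cG,\eps)\ge N\qquad\text{for all }\ \eps\le\frac{\eta}{48}\,N^{-2/(k-2)} .
\]
Its transition probabilities do not depend on $\mu$ and are all at least $1/(2n)$.
\begin{itemize}
\item[(a)] $n\ge N+1$ and $\eta=1$.
\item[(b)] $n\ge130N\log(17N)$ and $\eta=1/20$. Here $\|f(x,a,\mu)-f(x,a,\mu')\|\le\|\mu-\mu'\|_1$.
\item[(c)] $n=2^N$ and $\eta=1/3$. Here $f$ is affine in $\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we construct $y$ and a continuous family of probability vectors $\mu_z\ge1/(2n)$, indexed by $z\in[-1,1]^N$, such that
\begin{equation}\label{eq:facets}
y_j(\mu_z)=\eta z_j\qquad\text{whenever }z_j=\pm1 .
\end{equation}
This proves the bound for $\cG=\cG(y,\eta)$. Indeed, if $s$ has size less than $N$, the Borsuk--Ulam theorem gives $z$ with $\|z\|_\infty=1$ and $s(\nu_{\mu_z})=s(\nu_{\mu_{-z}})$. By \eqref{eq:facets} and Lemma~\ref{lem:separate}, $s$ is not $\eps$-sufficient.

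(a) Let $\sX=[n]$. Starting from the uniform law, add $z_j/(2n^2)$ to the mass of each state $j\le N$, and subtract the sum of these amounts from the mass of state $n$. Call the result $\mu_z$. Let $y_j(\mu)$ be $2n^2(\mu(j)-1/n)$ truncated to $[-1,1]$.

(b) Take $\mu_z$ from Lemma~\ref{lem:cube}. Let $d_j(\mu)$ be the $\ell_1$-distance from $\mu$ to $\{\mu_z:z_j=-1\}$, and put $y_j=\min\{d_j,1/10\}-1/20$. Then \eqref{eq:facets} holds. Each $y_j$ is $1$-Lipschitz in $\ell_1$, and hence so is $f$.

(c) Let $\sX=\{\pm1\}^N$ and $y(\mu)=\frac23\sum_xx\,\mu(x)$. Let $\mu_z$ be the average of the uniform law and the product law with mean $z$. Then $y(\mu_z)=z/3$.
\end{proof}

\begin{remark}
The same construction covers three variants of the problem.

(i) A randomized learner does no better in expectation, since \eqref{eq:sum} can be averaged over its output.

(ii) Lemma~\ref{lem:separate} does not use the continuity of $s$, and it applies to any two of the $2^N$ experts indexed by $z\in\{\pm1\}^N$. So a discontinuous summary must still take $2^N$ values, that is, carry $N$ bits.

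(iii) If experts may be approximate equilibria, the bound does not rely on exact ties. Let $\eps=\eta N^{-2/(k-2)}/96$, and perturb $f$ continuously by at most $\eps/10$ in norm. Exploitabilities change by at most $\eps/5$. Applying the Borsuk--Ulam theorem to the pair $(F,s)$ and then using \eqref{eq:sum}, we see that at least $N-k$ statistics are needed to reach exploitability $\eps$ from every expert of exploitability at most $\eps/5$. The upper bound in the next section also allows such experts.
\end{remark}

\section{A Summary of Optimal Order}\label{sec:upper}

We now match Theorem~\ref{thm:lower}. The summary will record a few rewards that nearly explain the expert, chosen so that their convex hulls approximate all the rewards that do. The choice must be continuous in the expert. This is possible with the nearest-point construction of \citet{BI75}, whose short proof we include. Let $B$ be the closed unit ball of $\R^d$, and let $P_K$ be the Euclidean projection onto a closed convex set $K$.

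\begin{lemma}\label{lem:BI}
Let $d\ge1$ and $\delta\in(0,1]$. There is a set $Z\subset\R^d$ with $|Z|\le2d(5/\delta)^{d-1}$ such that, for every nonempty compact convex $K\subset B$, each point of $K$ is within distance $\delta^2$ of the convex hull of $\{P_Kz:z\in Z\}$.
\end{lemma}

\begin{proof}
Let $Z$ be a maximal $\delta$-separated subset of the sphere of radius $2$. The open balls of radius $\delta/2$ around its points are disjoint and lie in the shell between the radii $2\pm\delta/2$. Comparing volumes gives $|Z|\le2d(1+4/\delta)^{d-1}\le 2d(5/\delta)^{d-1}$.

Fix a unit vector $u$, and let $a$ maximize $\ip{u}{\cdot}$ on $K$. Choose $t\ge1$ so that $z=a+tu$ has norm $2$. Then $P_Kz=a$. Pick $z'\in Z$ with $\|z-z'\|\le\delta$, and let $a'=P_Kz'$. Both $P_K$ and $\mathrm{Id}-P_K$ are nonexpansive, and $\ip{z'-a'}{a-a'}\le0$. Hence
\[
t\ip{u}{a-a'}=\ip{(z-a)-(z'-a')}{a-a'}+\ip{z'-a'}{a-a'}\le\delta^2 .
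\]
So in every unit direction the support function of $K$ exceeds that of the convex hull by at most $\delta^2$. This is equivalent to the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\cG$ be any model with $k\ge2$ features, and let $\eps\in(0,1]$. There is a summary $s$ of size at most
\[
3k^2\,5^k\,(100/\eps)^{(k-2)/2}
\]
with the following property. If $\theta_E$ is a unit vector and $\cE(\theta_E,\nu_E)\le\eps/5$, then $\cE(\theta_E,\nu)\le\eps$ for every $\nu\in\cS$ with $s(\nu)=s(\nu_E)$. In particular, $s$ is $\eps$-sufficient with $\mathbf{(OPT_s)}$ as the learner.
\end{theorem}

\begin{proof}
Put $d=k-1$ and $\kappa=\eps/4$, and take $Z$ from Lemma~\ref{lem:BI} with $\delta^2=\eps/4$. Let $\Omega$ be a $1/2$-net of the unit sphere of $\R^k$ with $|\Omega|\le5^k$. For each $\omega\in\Omega$, identify $\omega^\perp$ isometrically with $\R^d$ and define
\[
g_\nu(w)=\cE(\omega+w,\nu)\quad(w\in B),\qquad \lambda(\nu)=\min_Bg_\nu,\qquad K(\nu)=\{w\in B:g_\nu(w)\le\lambda(\nu)+\kappa\}.
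\]
By Lemma~\ref{lem:basic}, $K(\nu)$ is nonempty, compact and convex. The summary lists, for each $\omega$, the number $\lambda(\nu)$ and the points $P_{K(\nu)}z$ for $z\in Z$. Its size is at most $5^k(1+d|Z|)$, which is within the stated bound.

We first check continuity. By Lemma~\ref{lem:basic} and compactness, $\nu\mapsto g_\nu$ is continuous in the uniform norm. So are $\lambda(\nu)$ and $G_\nu=g_\nu-\lambda(\nu)$. Suppose $\|G_\nu-G_{\nu'}\|_\infty\le\tau$. Let $w\in K(\nu)$, and let $w'$ minimize $G_{\nu'}$. Then $G_{\nu'}(w)\le\kappa+\tau$ and $G_{\nu'}(w')=0$. By convexity, the point $(\kappa w+\tau w')/(\kappa+\tau)$ lies in $K(\nu')$, and it is within $2\tau/\kappa$ of $w$. The same holds with $\nu$ and $\nu'$ exchanged, so $K(\nu)$ is continuous in the Hausdorff metric. Consequently, if $\nu_i\to\nu$, every limit point of $P_{K(\nu_i)}z$ is a point of $K(\nu)$ nearest to $z$, and hence equals $P_{K(\nu)}z$. Thus $s$ is continuous.

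We now prove the guarantee. Choose $\omega\in\Omega$ with $\|\theta_E-\omega\|\le1/2$. Then $t=\ip{\theta_E}{\omega}$ lies in $[7/8,1]$, and $\theta_E=t(\omega+w_E)$ for some $w_E\in B$. By homogeneity,
\[
0\le\lambda(\nu_E)\le g_{\nu_E}(w_E)\le\tfrac87\cdot\tfrac\eps5\le\kappa .
\]
In particular, $w_E\in K(\nu_E)$.

Suppose $s(\nu)=s(\nu_E)$. The points $P_{K(\nu_E)}z$ then belong to $K(\nu)$, and $\lambda(\nu)=\lambda(\nu_E)\le\kappa$. So $g_\nu\le2\kappa$ at these points, and by convexity on their convex hull. By Lemma~\ref{lem:BI}, $w_E$ is within $\eps/4$ of this hull. Since $g_\nu$ is $2$-Lipschitz,
\[
\cE(\theta_E,\nu)=t\,g_\nu(w_E)\le2\kappa+\eps/2=\eps .\qedhere
\]
\end{proof}

Let $M(n,k,\eps)$ be the maximum of $m(\cG,\eps)$ over all models with $n$ states, $k$ features, any finite action space, and a given discount factor.

\begin{corollary}\label{cor:rate}
For all $n\ge2$, $k\ge3$, $\eps\in(0,1]$ and $\beta\in(0,1)$,
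\[
\min\Big\{n-1,\ \Big\lfloor\Big(\frac1{48\eps}\Big)^{(k-2)/2}\Big\rfloor\Big\}\ \le\ M(n,k,\eps)\ \le\ \min\Big\{n-1,\ \Big(\frac C\eps\Big)^{(k-2)/2}\Big\}.
\]
For two features, $M(n,2,\eps)\le300$.
\end{corollary}

\begin{proof}
If the left-hand side is positive, take it as $N$ in Theorem~\ref{thm:lower}(a). The upper bounds follow from \eqref{eq:trivial} and Theorem~\ref{thm:upper}, because $(3k^25^k)^{2/(k-2)}$ is bounded for $k\ge3$.
\end{proof}

For example, if $k\ge2+\log_2n$, all $n-1$ coordinates are needed in the worst case even at the constant accuracy $\eps=1/192$.

\section{Linear Mean-Field Games}\label{sec:linear}

Following \citet{Sal23}, we call a model \emph{linear} if $p$ and $f$ are affine in $\mu$. The model in Theorem~\ref{thm:exact} is linear, so this structure does not help with exact recovery. However, the linear model in Theorem~\ref{thm:lower}(c) has exponentially many states, while the Lipschitz model in part (b) needs only $O(N\log N)$. In this section we show that linear models do admit much shorter approximate summaries.

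We use Maurey's sampling argument \citep{Pis81} twice, in the following form.
\begin{itemize}
\item[(S)] Let $\varphi_1,\dots,\varphi_N$ map a finite set into $[-1,1]$, let $\xi$ be a law on that set, and let $\rho>0$. There is an empirical measure $\hat\xi$ of $\lceil2\rho^{-2}\log(4N)\rceil$ points such that $|\ip{\hat\xi-\xi}{\varphi_j}|\le\rho$ for all $j$.
\end{itemize}
Indeed, by Hoeffding's inequality and a union bound, an independent sample from $\xi$ has this property with probability at least $1/2$.

\subsection{Continuous Compression of a Polytope}

Fact (S) gives a short description of a point of a polytope, but one that does not vary continuously with the point. In Hilbert spaces, \citet{CDPW22} turn such discrete descriptions into continuous ones by combining two classical results.
\begin{itemize}
\item Any $Q$ points of a Euclidean space can be mapped into dimension $O(\log(2Q))$ so that every distance is multiplied by a factor in $[1/2,1]$ \citep{JL84}.
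\item A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant \citep{Kir34}.
\end{itemize}
We need the maximum norm, where this argument does not apply directly. We therefore use it only to encode a direction in which the current estimate is wrong. The estimate is then corrected by multiplicative weights, as in \citet{HR10}.

\begin{lemma}\label{lem:compress}
Let $Y$ be the convex hull of points $y^1,\dots,y^R\in[-1,1]^N$, and let $\eta\in(0,1]$. There is a continuous map $\Phi:Y\to\R^m$, with
\[
m\le C\eta^{-6}\log^2(2R)\log^3(2N),
\]
such that $\Phi(y)=\Phi(y')$ implies $\|y-y'\|_\infty\le\eta$.
\end{lemma}

\begin{proof}
Put $\alpha=\eta/6$, $\lambda=\log(2N)/\alpha$, $\rho=\alpha/(12\lambda)$ and $\ell=\lceil2\rho^{-2}\log(4N)\rceil$.

\emph{Step 1: encoding a direction.} We construct continuous maps
\[
\mathrm{enc}:Y-Y\to\R^{m_0},\qquad \mathrm{dec}:\R^{m_0}\to\{q\in\R^N:\|q\|_1\le1\},
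\]
with $m_0\le C\ell\log(2R)$, such that
\begin{equation}\label{eq:witness}
\ip{\mathrm{dec}(\mathrm{enc}(w))}{w}\ge\|w\|_\infty-2\alpha\qquad\text{for all }w\in Y-Y .
\end{equation}

For $w\in\R^N$, let $\tilde w=(w,-w)\in\R^{2N}$. Let $\sigma(w)$ be the probability vector proportional to $(e^{\lambda\tilde w_j})_j$, and let $h(w)$ be its coordinatewise square root, which is a unit vector. The sum of $\lambda\ip{\sigma(w)}{\tilde w}$ and the entropy of $\sigma(w)$ equals $\log\sum_je^{\lambda\tilde w_j}\ge\lambda\|w\|_\infty$. The entropy is at most $\log(2N)$, so
\begin{equation}\label{eq:softmax}
\ip{\sigma(w)}{\tilde w}\ge\|w\|_\infty-\alpha .
\end{equation}
The derivative of $h_j$ in a direction $\Delta$ is $\frac\lambda2h_j\,(\tilde\Delta_j-\ip{\sigma}{\tilde\Delta})$. The Euclidean norm of this derivative is $\lambda/2$ times the standard deviation of $\tilde\Delta$ under $\sigma$. Hence
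\[
\|h(w)-h(w')\|\le\tfrac\lambda2\|w-w'\|_\infty .
\]

By (S), $Y$ is covered by $R^\ell$ balls of radius $\rho$ in the maximum norm. So $Y-Y$ is covered by $R^{2\ell}$ such balls of radius $2\rho$, and $h(Y-Y)$ is covered by $R^{2\ell}$ Euclidean balls of radius $\lambda\rho$. Apply the Johnson--Lindenstrauss lemma to their centers. By Kirszbraun's theorem, the resulting map extends to a $1$-Lipschitz map $U:\R^{2N}\to\R^{m_0}$, and its inverse extends to a $2$-Lipschitz map $V:\R^{m_0}\to\R^{2N}$. Since $V\circ U$ fixes the centers,
\[
\|V(U(h(w)))-h(w)\|\le3\lambda\rho\qquad\text{for all }w\in Y-Y.
\]
This remains true after composing $V$ with the projection onto the unit ball, so we may assume $\|V\|\le1$.

Set $\mathrm{enc}=U\circ h$ and $\mathrm{dec}_j=V_j^2-V_{N+j}^2$ for $j\in[N]$. Write $\hat h=V(\mathrm{enc}(w))$. By the Cauchy--Schwarz inequality,
\[
\sum_j|\hat h_j^2-\sigma_j(w)|\le\|\hat h-h(w)\|\,\|\hat h+h(w)\|\le6\lambda\rho=\alpha/2 .
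\]
The left-hand side of \eqref{eq:witness} equals $\sum_j\hat h_j^2\tilde w_j$, and $\|\tilde w\|_\infty\le2$. So \eqref{eq:witness} follows from \eqref{eq:softmax}.

\emph{Step 2: correcting the estimate.} Let $T=\lceil2\alpha^{-2}\log(2R)\rceil$, and let $\xi_1$ be uniform on $[R]$. Given $y\in Y$, define for $t=1,\dots,T$
\[
\bar y_t=\sum_r\xi_t(r)y^r,\quad e_t=\mathrm{enc}(y-\bar y_t),\quad q_t=\mathrm{dec}(e_t),\quad \xi_{t+1}(r)\propto\xi_t(r)\exp\big(\alpha\ip{q_t}{y^r}\big).
\]
Let $\Phi(y)=(e_1,\dots,e_T)$. This map is continuous, and its dimension $Tm_0$ satisfies the stated bound. Note that $\Phi(y)$ determines $\bar y_1,\dots,\bar y_T$.

Since $y$ is a convex combination of the $y^r$ and $|\ip{q_t}{y^r}|\le1$,
\begin{align*}
\alpha\sum_t\ip{q_t}{y}-\log R
&\le\log\Big(\frac1R\sum_r\exp\Big(\alpha\sum_t\ip{q_t}{y^r}\Big)\Big)\\
&=\sum_t\log\sum_r\xi_t(r)\exp\big(\alpha\ip{q_t}{y^r}\big)
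\ \le\ \alpha\sum_t\ip{q_t}{\bar y_t}+\frac{\alpha^2T}2 ,
\end{align*}
where the last step is Hoeffding's lemma. Thus $\frac1T\sum_t\ip{q_t}{y-\bar y_t}\le\alpha$, and \eqref{eq:witness} gives $\frac1T\sum_t\|y-\bar y_t\|_\infty\le3\alpha$. Two points with the same image under $\Phi$ satisfy this inequality with the same $\bar y_t$. They are therefore within $6\alpha=\eta$ of each other.
\end{proof}

\subsection{Nonlinear Statistics versus Moments}

We apply Lemma~\ref{lem:compress} to the optimal value of the population, evaluated on a net of rewards.

\begin{theorem}\label{thm:linear}
Let $\cG$ be a linear model, let $\eps\in(0,1]$, and put $L=k\log(15/\eps)+\log(n|\sA|)$. There is a summary $s$, depending only on $\nu^\sX$, of size at most
\[
\frac{C\,L^7}{(1-\beta)^4\,\eps^{10}},
\]
such that every feasible point $\nu$ of $\mathbf{(OPT_s)}$ satisfies $|\cE(\theta,\nu)-\cE(\theta,\nu_E)|\le\eps$ for all unit vectors $\theta$. In particular, $s$ is $\eps$-sufficient.
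\end{theorem}

\begin{proof}
Let $\eta=\eps/5$, and let $\Theta$ be an $\eta$-net of the unit sphere with $N\le(3/\eta)^k$ points. Define
\[
W_\theta(\mu)=\sum_x\mu(x)\,v_x(\theta,\mu),\qquad W(\mu)=(W_\theta(\mu))_{\theta\in\Theta}\in[-1,1]^N .
\]
The map $W$ is continuous. We first approximate its range by a finite set.

Fix $\mu$. For each $\theta\in\Theta$, consider the function $z\mapsto v_z(\theta,\mu)$ on $\sX$, together with the $n|\sA|$ functions
\[
z\mapsto(1-\beta)\ip{\theta}{f(x,a,\delta_z)}+\beta\sum_{x'}p(x'|x,a,\delta_z)\,v_{x'}(\theta,\mu).
\]
All of these take values in $[-1,1]$. Apply (S) with $\rho=(1-\beta)\eta/4$ to obtain an empirical measure $\hat\mu$ of $\ell$ points, where $\ell\le CL(1-\beta)^{-2}\eps^{-2}$ does not depend on $\mu$. Since the model is linear, the averages of the displayed functions under $\hat\mu$ and $\mu$ are the terms maximized in $T_{\theta,\hat\mu}v(\theta,\mu)$ and $T_{\theta,\mu}v(\theta,\mu)$, respectively. Hence
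\[
\|T_{\theta,\hat\mu}v(\theta,\mu)-v(\theta,\mu)\|_\infty\le\rho ,
\]
and contraction gives $\|v(\theta,\hat\mu)-v(\theta,\mu)\|_\infty\le\rho/(1-\beta)$. It follows that
\[
\|W(\hat\mu)-W(\mu)\|_\infty\le\frac{\rho}{1-\beta}+\rho\le\frac\eta2 .
\]

Let $y^1,\dots,y^R$, with $R\le n^\ell$, be the values of $W$ at all empirical measures of $\ell$ points. Let $\Pi(\mu)$ be their weighted average with weights $\max\{0,\eta-\|W(\mu)-y^r\|_\infty\}$. At least one weight is positive. So $\Pi$ is continuous, takes values in the convex hull of the $y^r$, and satisfies $\|\Pi(\mu)-W(\mu)\|_\infty\le\eta$.

Define $s(\nu)=\Phi(\Pi(\nu^\sX))$, with $\Phi$ from Lemma~\ref{lem:compress}. The size bound follows from $\log(2N)\le CL$ and $\log(2R)\le CL^2(1-\beta)^{-2}\eps^{-2}$. If $s(\nu)=s(\nu_E)$, then $\|W(\nu^\sX)-W(\nu_E^\sX)\|_\infty\le3\eta$. Since $W_\theta(\mu)$ is $1$-Lipschitz in $\theta$, we get
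\[
|W_\theta(\nu^\sX)-W_\theta(\nu_E^\sX)|\le5\eta=\eps
\]
for every unit vector $\theta$. If also $F(\nu)=F(\nu_E)$, the claim follows from \eqref{eq:expl}.
\end{proof}

We have not tried to optimize these exponents. Even so, the theorem separates linear models from Lipschitz ones. Fix $\beta$ and $\eps=1/3840$, and take $k=2+\lceil\log_2n\rceil$ and $|\sA|\le3n^2$. Every linear model then has $m(\cG,\eps)=O(\log^7n)$, while by Theorem~\ref{thm:lower}(b) a Lipschitz model can have $m(\cG,\eps)=\Omega(n/\log n)$.

Finally, we show that this compression cannot be achieved by \emph{moments}, that is, by summaries of the form $s(\nu)=\sum_{x,a}\varphi(x,a)\nu(x,a)$ with $\varphi:\sX\times\sA\to\R^m$. We use a theorem of \citet{AFR85}: for all large $n$ there is a matrix $H\in\{\pm1\}^{n\times n}$ such that every real matrix with the same strict sign pattern has rank at least $cn$.

\begin{proposition}\label{prop:moments}
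Let $\eps=1/576$ and $\beta\in(0,1)$. For all large $n$, there is a linear model $\cG$ with $n$ states, $n(2n+1)$ actions and $2+\lceil\log_2n\rceil$ features in which every $\eps$-sufficient summary by moments has size at least $cn$, whereas $m(\cG,\eps)\le C(1-\beta)^{-4}\log^7n$.
\end{proposition}

\begin{proof}
Take $\cG=\cG(y,1/3)$ with $\sX=[n]$, $N=n$ and
\[
y_j(\mu)=\frac13\sum_xH_{jx}\big(2\mu(x)-1/n\big)\in[-1,1].
\]
This model is linear, so the upper bound follows from Theorem~\ref{thm:linear}. Since $N^{-2/(k-2)}\ge1/4$, Lemma~\ref{lem:separate} applies with our $\eps$.

For $x\in\sX$, let $\mu^x$ be the average of $\delta_x$ and the uniform law, and let $\nu^x=\nu_{\mu^x}$. Then $y_j(\mu^x)=H_{jx}/3$. The kernel does not depend on $\mu$, so mixtures of passive measures are passive. Any mixture of the $\nu^x$ with $H_{jx}=1$ has $y_j=1/3$, and any mixture of those with $H_{jx}=-1$ has $y_j=-1/3$.

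Let $s$ be an $\eps$-sufficient summary by $m$ moments. By Lemma~\ref{lem:separate} and the linearity of $s$, the sets $\{s(\nu^x):H_{jx}=1\}$ and $\{s(\nu^x):H_{jx}=-1\}$ have disjoint convex hulls. So there is an affine function $A_j$ on $\R^m$ that is positive on the first set and negative on the second. The matrix $(A_j(s(\nu^x)))_{j,x}$ has the sign pattern of $H$ and rank at most $m+1$. Hence $m+1\ge cn$.
\end{proof}

\section{Conclusion}

We have determined how far the mean-field term can be compressed in IRL for finite discounted stationary MFGs. With three or more features, exact recovery can require all $n-1$ coordinates used by maximum causal entropy IRL. For exploitability $\eps$, the worst-case number of continuous statistics grows with exponent $(k-2)/2$ in $1/\eps$ until it reaches $n-1$. Linear MFGs also admit summaries whose size is polynomial in $k$, $1/\eps$ and the horizon and polylogarithmic in the number of state-action pairs, but in general these cannot be moments.

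Three questions remain open. First, our hard games have many equilibria, and those for approximate recovery have growing action sets. We do not know the sharp rate for a fixed number of actions and a fixed discount factor. Second, our summaries are computed from the exact population, and we give no efficient method for evaluating them or for solving $\mathbf{(OPT_s)}$. Third, for linear models there is a polynomial gap between Theorem~\ref{thm:lower}(c) and Theorem~\ref{thm:linear}.

\begin{thebibliography}{99}\small

\bibitem[Abbeel and Ng(2004)]{AN04}
P.~Abbeel and A.~Y. Ng. Apprenticeship learning via inverse reinforcement learning. In \emph{ICML}, 2004.

\bibitem[Alk{\i}r et~al.(2026)]{ASAK26}
\c{S}.~K. Alk{\i}r, N.~Sald{\i}, B.~Anahtarc{\i}, and C.~D. Kar{\i}ks{\i}z. Maximum entropy inverse reinforcement learning for mean-field games with average reward. arXiv:2606.16759, 2026.

\bibitem[Alon et~al.(1985)]{AFR85}
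N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{FOCS}, 1985.

\bibitem[Anahtarci et~al.(2024)]{AKS24}
B.~Anahtarci, C.~D. Kariksiz, and N.~Saldi. Maximum causal entropy IRL in mean-field games and GNEP framework for forward RL. arXiv:2401.06566, 2024.

\bibitem[Anahtarci et~al.(2025)]{AKS25}
B.~Anahtarci, C.~D. Kariksiz, and N.~Saldi. Kernel based maximum entropy inverse reinforcement learning for mean-field games. arXiv:2507.14529, 2025.

\bibitem[Bajm\'oczy and B\'ar\'any(1979)]{BB79}
E.~G. Bajm\'oczy and I.~B\'ar\'any. On a common generalization of Borsuk's and Radon's theorem. \emph{Acta Math. Acad. Sci. Hungar.}, 34, 1979.

\bibitem[Bergerault et~al.(2026)]{BCM26}
A.~Bergerault, V.~Cevher, and N.~Mehr. Matching multiple experts: On the exploitability of multi-agent imitation learning. arXiv:2602.21020, 2026.

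\bibitem[Bronshtein(1976)]{Bro76}
E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.

\bibitem[Bronshtein and Ivanov(1975)]{BI75}
E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.}, 16, 1975.

\bibitem[Cohen et~al.(2022)]{CDPW22}
A.~Cohen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.}, 22, 2022.

\bibitem[DeVore et~al.(1989)]{DHM89}
R.~DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63, 1989.

\bibitem[Dudley(1974)]{Dud74}
R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.

\bibitem[Hardt and Rothblum(2010)]{HR10}
M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

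\bibitem[Huang et~al.(2006)]{HMC06}
M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: Closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.

\bibitem[Ifrach and Weintraub(2017)]{IW17}
B.~Ifrach and G.~Y. Weintraub. A framework for dynamic oligopoly in concentrated industries. \emph{Rev. Econ. Stud.}, 84, 2017.

\bibitem[Johnson and Lindenstrauss(1984)]{JL84}
W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.

\bibitem[Kirszbraun(1934)]{Kir34}
M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22, 1934.

\bibitem[Krusell and Smith(1998)]{KS98}
P.~Krusell and A.~A. Smith. Income and wealth heterogeneity in the macroeconomy. \emph{J. Polit. Econ.}, 106, 1998.

\bibitem[Lasry and Lions(2007)]{LL07}
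J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.

\bibitem[Liao et~al.(2026)]{LFYT26}
J.~Liao, E.~X. Fang, Z.~Yang, and V.~Tarokh. Uncovering incentives in large populations: Statistical foundations of inverse mean-field games. arXiv:2612.20665, 2026.

\bibitem[Mount and Reiter(1974)]{MR74}
K.~Mount and S.~Reiter. The informational size of message spaces. \emph{J. Econ. Theory}, 8, 1974.

\bibitem[Pisier(1981)]{Pis81}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1981.

\bibitem[Rahimi and Recht(2007)]{RR07}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NeurIPS}, 2007.

\bibitem[Ramponi et~al.(2023)]{Ram23}
G.~Ramponi, P.~Kolev, O.~Pietquin, N.~He, M.~Lauri\`ere, and M.~Geist. On imitation in mean-field games. arXiv:2306.14799, 2023.

\bibitem[Saldi(2023)]{Sal23}
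N.~Saldi. Linear mean-field games with discounted cost. arXiv:2301.06074, 2023.

\end{thebibliography}

\end{document}
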